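# A Sharp Odds-Ratio Threshold for Causal Meta-Analysis with Optimized Study Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FLEXOR method of Guha and Li integrates observational studies by choosing the tilting function and study weights that maximize the effective sample size (ESS). Its optimality and normality theorems hold the study weights fixed. We extend both to optimized weights. Let $R$ bound the odds ratios between covariates and study–group membership. With prescribed group prevalences and convex constraints on the study weights, the optimum is unique when $R\le 9$, and the constant 9 cannot be raised. We construct an estimator that is asymptotically normal and nonparametrically efficient at any unique, nondegenerate interior optimum. It needs finite outcome variances and second-order rate conditions on the fitted models, but no lower bound on the propensity scores. For prescribed prevalences, bounded outcomes, bounded nondegenerate covariates, and multinomial logistic scores bounded away from zero, we determine the minimax risk up to constants for every sample size $N$ and every $R$. It has order $N^{-1/2}$ for $R<9$, has order $N^{-1/6}$ at $R=9$, and does not tend to zero for $R>9$.

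**KEYWORDS**: Effective sample size; FLEXOR; Maximal correlation; Minimax rate; Pseudo-population.

## 1 Introduction

Comparisons of cancer subtypes often draw on several hospitals with different patient profiles. Guha and Li (2024), hereafter GL, compared ductal and lobular breast carcinoma using 450 patients from seven centers. They reweighted the patients toward a *pseudo-population* in which center, subtype and covariates are independent. National prevalences determined the subtype proportions, and the centers' shares were chosen to maximize the ESS. The resulting FLEXOR weights had an ESS of about 41% of the sample, against about 26% for two competitors. Because the shares affect the target covariate distribution, choosing them also chooses the estimand.

Selecting a target population for precision goes back at least to Crump et al. (2006). It underlies overlap weights (Li et al., 2018), their multigroup version (Li and Li, 2019), and the sample-dependent targets of Kallus and Santacatterina (2022). For fixed study and group proportions, GL's Theorem 2.1 gives the optimal tilting function. Their Theorem 3.1 gives asymptotic normality with known or multinomial logistic propensity scores. Later work allows flexible nuisance estimation when the target is a prespecified function of the propensity score, with two treatments (Wang et al., 2025; Liu et al., 2026) or several (McClean et al., 2024). The WMAP software (Guha et al., 2025) implements FLEXOR with random forests and random restarts.

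Three questions appear to remain open. *First*, when does the alternating FLEXOR procedure find the global optimum? *Second*, what is the limit distribution when the proportions are estimated and the propensity scores are fitted flexibly? *Third*, how accurately can any method estimate a feature of the optimal pseudo-population?

We address these questions through a formula for the curvature of the reciprocal ESS. For convex sets of study–group masses, it gives uniqueness and global convergence of the population procedure up to an odds ratio of exactly 9. We then obtain an efficient estimator, whose variance accounts for the estimated proportions, at unique nondegenerate interior optima. Our main result gives the minimax risk in a bounded version of GL's logistic model with prescribed prevalences. Uniform root-$N$ estimation is possible there if and only if the odds-ratio bound is below 9, even when the propensity scores are known.

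Section 2 treats the optimization, and Section 3 treats estimation. Section 4 solves an example that attains the threshold. Section 5 discusses limitations. Proofs are in the Supplementary Materials at the end of the paper.

## 2 Integration of Studies with Optimized Weights

### 2.1 Notation and assumptions

We observe $N$ independent copies of $(S,Z,X,Y)$, comprising a study $S\in\{1,\dots,J\}$, a group $Z\in\{1,\dots,K\}$, covariates $X\in\mathcal X\subset\mathbb R^p$, and an outcome vector $Y$. Call $A=(S,Z)$ the *cell*, and write $\mathbb E_+$ for expectation in the observed population. The multiple propensity score (MPS) is $\delta_a(x)=P_+(A=a\mid X=x)$. It is assumed positive, but not bounded away from zero unless stated. GL's stable unit treatment value and study-specific unconfoundedness assumptions give the estimands their causal meaning and are not otherwise used.

Study weights $\gamma$ and group prevalences $\theta$ are probability vectors, and they define cell masses $w_{sz}=\gamma_s\theta_z$. Throughout, the set $W$ of admissible masses is compact and its members have positive entries. It is convex if, for example, $\theta$ is prescribed and $\gamma$ ranges over a convex set. For $J\ge2$ and prescribed $\theta$, a leading case is
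$$W_\kappa=\{(\gamma_s\theta_z)_{s,z}:\ \gamma_s\ge\kappa\text{ for all }s\},\qquad 0<\kappa\le \min_z\theta_z/(5J).$$
With $\kappa=0.001$, this is WMAP's default constraint set for the breast cancer application.

### 2.2 The globally optimal pseudo-population

For any vector $w$ with positive entries, define
$$\eta_w(x)=\Big(\sum_a\frac{w_a^2}{\delta_a(x)}\Big)^{-1},\qquad \rho_w(a,x)=\frac{w_a\eta_w(x)}{\delta_a(x)},\qquad Q(w)=\mathbb E_+\eta_w(X).$$
The pseudo-population with masses $w\in W$ and tilting function $\eta$ has ESS equal to $N$ times
$$Q(w,\eta)=(\mathbb E_+\eta)^2\big/\mathbb E_+(\eta^2/\eta_w).$$
GL's Theorem 2.1 states that $Q(w,\eta)\le Q(w)$, with equality at $\eta=\eta_w$. The corresponding unnormalized balancing weight is $\rho_w$. Thus FLEXOR is determined by a maximizer $w^*$ of $Q$ over $W$. The population version of GL's *two-step procedure* is
$$w^{(t+1)}\in\arg\max_{w\in W}Q(w,\eta_{w^{(t)}}).\tag{1}$$

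**Two measures of imbalance.** The first is the largest odds ratio,
$$\mathrm{OR}=\sup_{a,a',x,x'}\frac{\delta_a(x)\delta_{a'}(x')}{\delta_a(x')\delta_{a'}(x)}.$$
We write $\tau(R)=(\sqrt R-1)/(\sqrt R+1)$ for Yule's coefficient of an odds ratio $R$.

For the second, let $\mu_w$ be the law of $(A,X)$ with density $\rho_w^2/Q(w)$ relative to the observed law. Under $\mu_w$, the covariate distribution is tilted by $\eta_w$, and the conditional cell probabilities are $\pi_a(x)=w_a\rho_w(a,x)$. Define the largest maximal correlation $\chi\ge0$ by
$$\chi^2=\sup_{w>0}\ \sup_{b\text{ nonconstant}}\frac{\operatorname{Var}_{\mu_w}\mathbb E_{\mu_w}[b(A)\mid X]}{\operatorname{Var}_{\mu_w}b(A)}.$$

**Theorem 2.1.**

1. **Convexity:** *The function $1/Q$ is convex on the positive orthant if and only if $\chi\le1/2$. If $\mathrm{OR}\le R$, then $\chi\le\tau(R)$. If $X$ is Gaussian within cells, with a common nonsingular covariance and means at pairwise Mahalanobis distance at most $D$, then $\chi^2\le D^2/(4+2D^2)$.*

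2. **Global optimality:** *Let $W$ be convex, and suppose $\mathrm{OR}\le9$ or $\chi<1/2$. Then $w^*$ is unique, and (1) converges to it from every starting point.*

3. **Sharpness:** *Let $W=W_\kappa$ and $R>9$. Some population with $\mathrm{OR}\le R$ has two global maximizers. In another such population, the ESS along (1) stays bounded away from its maximum for a nonempty relatively open set of starting points.*

4. **Restarts:** *Let $W$ be arbitrary and $\mathrm{OR}\le R<\infty$. Fix $x_0\in\mathcal X$ and an integer $n\ge1$. Among the at most $(JK)^n$ tilting functions $\eta(x)=\{\sum_{j=1}^n\delta_{a_j}(x_0)/\delta_{a_j}(x)\}^{-1}$, at least one satisfies*
$$\max_{w\in W}Q(w,\eta)\ge\Big\{1-\frac{(R-1)^2}{4n}\Big\}\max_{w\in W}Q(w).$$

The threshold does not depend on $J$, $K$ or $p$. Part 2 also covers Gaussian covariates with $D<\sqrt2$, whose odds ratios are unbounded when $D>0$. For fixed $R$ and a fixed tolerance, Part 4 gives a list of starting points of length polynomial in $JK$. The theorem applies equally to a fitted MPS paired with the empirical covariate distribution.

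The bound $\chi\le\tau(R)$ is a form of the Birkhoff–Hopf inequality (Birkhoff, 1957; Hopf, 1963). For unconstrained study weights and $R<9$, uniqueness can also be obtained by the contraction argument that Gautier et al. (2020) use for matrix norms. Our proof adds a remainder term to that inequality. The remainder handles $R=9$ and determines the statistical rate there. Maximizing the ESS amounts to minimizing an order-2 Rényi divergence over product laws; Schmitt et al. (2026) prove convexity and uniqueness for the analogous two-factor problem at orders below $1/2$.

## 3 Meta-analyses with Estimated Study Weights

Let $\Phi$ be an $\mathbb R^M$-valued transformation of the outcome, and put $m_a(x)=\mathbb E_+[\Phi(Y)\mid A=a,X=x]$. For positive $w$, write $\theta_z=\sum_sw_{sz}$ and $\bar m_z=\sum_sw_{sz}m_{sz}/\theta_z$. The pseudo-population mean of the transformed potential outcome in group $z$ is
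$$\lambda^{(z)}(w)=T_z(w)/Q(w),\qquad T_z(w)=\mathbb E_+[\eta_w(X)\bar m_z(X)].$$
The FLEXOR estimand is $\lambda^{(z)}(w^*)$. In this section $J$ and $K$ are fixed.

**The estimator.** We use cross-fitting (Chernozhukov et al., 2018). Split the sample into halves. On each half, fit a positive probability vector $\hat\delta(x)$ and bounded regressions $\hat m_a(x)$, and evaluate these fits on the other half. With $\rho_w=\rho_w(A,X)$, set
$$t_{z,w}=\rho_w^2\,\bar m_z(X)+\rho_w\,\mathcal I(Z=z)\{\Phi(Y)-m_A(X)\}/\theta_z .$$
Let hats denote substitution of the fits, and let $\mathbb P_N$ denote the sample average. Define
$$\hat Q(w)=\mathbb P_N\hat\rho_w^2,\quad \hat T_z(w)=\mathbb P_N\hat t_{z,w},\quad \hat w\in\arg\max_W\hat Q,\quad \hat\lambda^{(z)}=\frac{\hat T_z(\hat w)}{\hat Q(\hat w)}.\tag{2}$$
The choice of $\hat w$ does not use the outcomes. We measure the fits by the following quantities, each maximized over the two halves:
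$$r_N^2=\mathbb E_+\sum_a\big(\hat\delta_a^{1/2}-\delta_a^{1/2}\big)^2,\qquad q_N^2=\mathbb E_+\|\hat m_A-m_A\|^2,\qquad B_N=1+\sup_{a,x}\|\hat m_a(x)\|.$$
Here $\mathbb E_+$ holds the fits fixed. Put $e_N=B_Nr_N+q_N$.

Call $w^*$ *regular* if three conditions hold:

- It is the unique maximizer of $Q$ over $W$.
- Some neighborhood of it in $W$ is the image of an open Euclidean set under a smooth homeomorphism $u\mapsto w(u)$ with $w(0)=w^*$.
- The matrix $H=-\nabla_u^2Q(w(u))|_{u=0}$ is positive definite.

We allow dimension zero, which corresponds to fixed weights.

**Theorem 3.1.** *Suppose $\mathbb E_+\|\Phi(Y)\|^2<\infty$, $e_N=o_p(1)$ and $r_Ne_N=o_p(N^{-1/2})$.*

1. **Consistency:** *Both $\max_WQ-Q(\hat w)$ and $\hat\lambda^{(z)}-\lambda^{(z)}(\hat w)$ are $O_p(N^{-1/2})$. If $w^*$ is unique, then $\hat\lambda^{(z)}\to\lambda^{(z)}(w^*)$ in probability.*

2. **Normality and efficiency:** *If $w^*$ is regular, then $\hat\lambda^{(z)}-\lambda^{(z)}(w^*)=\mathbb P_N\varphi_z+o_p(N^{-1/2})$, where*
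$$\varphi_z=\frac{t_{z,w^*}-\lambda^{(z)}(w^*)\rho_{w^*}^2}{Q(w^*)}+\Lambda_zH^{-1}\nabla_u\rho_{w(u)}^2\Big|_{u=0}\tag{3}$$
*and $\Lambda_z$ is the Jacobian of $\lambda^{(z)}(w(u))$ at zero. The function $\varphi_z$ has mean zero and finite variance. It is the efficient influence function in the nonparametric model for the observed data.*

3. **Regularity:** *If $W$ is convex, $\chi<1/2$, and $w^*$ lies in the relative interior of $W$, then $w^*$ is regular. The condition on $\chi$ holds when $\mathrm{OR}<9$.*

**Corollary 3.1.1.** *In Part 2, stack the groups into vectors $\lambda$ and $\varphi$. If a real function $\psi$ is differentiable at $\lambda$, then $\sqrt N\{\psi(\hat\lambda)-\psi(\lambda)\}$ converges to $N(0,\nabla\psi'\operatorname{Var}_+(\varphi)\nabla\psi)$. The sample covariance of the plug-in version of (3) is consistent for $\operatorname{Var}_+(\varphi)$.*

**Remark.** For the optimal tilting function, this extends GL's Theorem 3.1 to estimated $\gamma$ and $\theta$ and to flexible MPS estimators. The second term of (3) is the effect of estimating the proportions. If $r_N=O_p(N^{-1/2})$, as in a regular logistic model, any $L^2$-consistent outcome regression with $B_N=o_p(\sqrt N)$ suffices. If $B_N$ is bounded, it suffices that $r_N$ and $q_N$ are $o_p(N^{-1/4})$.

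**Minimax accuracy.** Theorem 3.1 concerns one population at a time. For uniform results, take $\Phi(Y)=Y\in[-1,1]$ and truncate $\hat\lambda^{(z)}$ to $[-1,1]$. Let $\mathcal P(R)$ contain the populations with $\mathrm{OR}\le R$ and all $\delta_a\ge\kappa$. For $p\ge2$, let $\mathcal L(R)$ contain those members of $\mathcal P(R)$ in which

- the MPS is multinomial logistic,
- $\mathcal X\subset[-1,1]^p$ and $\mathbb E_+XX'\succeq\kappa I$, and
- $Q$ has a unique maximizer over $W_\kappa$.

Interpreting division by zero as $+\infty$, define
$$\Psi_R(e)=\min\Big\{\frac{e}{(9-R)_+},\,e^{1/3}\Big\}+\min\big\{1,(R-9)_+^{1/2}\big\}.$$

**Theorem 3.2.** *Let $R\ge1$ and $N\ge2$. The positive constants below depend only on $J$, $K$, $p$, $\kappa$ and $W$.*

1. **Arbitrary fitted models:** *Let $W$ be convex and $|\hat m_a|\le1$. For every population in $\mathcal P(R)$ and every maximizer $w^*$,*
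$$\mathbb E\big|\hat\lambda^{(z)}-\lambda^{(z)}(w^*)\big|\le C\big\{\Psi_R(N^{-1/2}+\mathbb Er_N^2)+\mathbb E(r_Nq_N)\big\}.$$

2. **Exact rate:** *For $W=W_\kappa$, with the infimum taken over all estimators,*
$$c\,\Psi_R(N^{-1/2})\le\inf_{\tilde\lambda}\sup_{\mathcal L(R)}\mathbb E\big|\tilde\lambda-\lambda^{(z)}(w^*)\big|\le C\,\Psi_R(N^{-1/2}).$$
*Estimator (2), with a constrained logistic MLE and $\hat m=0$, attains the upper bound without knowing $R$. The lower bound holds even if the estimator is given the true MPS.*

The transition from $N^{-1/2}$ to inconsistency passes through a window $|R-9|\lesssim N^{-1/3}$ in which the rate is $N^{-1/6}$. The difficulty lies in locating $w^*$. By Theorem 3.1(1), the feature $\lambda^{(z)}(\hat w)$ of the *selected* pseudo-population remains estimable at rate $N^{-1/2}$.

## 4 A Solvable Example

Divide the studies into two nonempty blocks, labeled $\epsilon_s=\pm1$, and let $\alpha_s$ be the reciprocal of the size of study $s$'s block. Let $X=(1,\xi,\dots)$, where $\xi=\pm1$ has mean $h$ and any further coordinates are independent fair signs. For $0\le\tau\le0.52$ and $|h|\le1/4$, set
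$$\delta_{sz}(X)=\theta_z\alpha_s(1+\tau\epsilon_s\xi)/2 .$$
This MPS is multinomial logistic, is at least $\kappa$, and has $\tau(\mathrm{OR})=\tau$. Since $\tau(10)<0.52$, every odds ratio in $[1,10]$ occurs. Also $\mathbb E_+XX'\succeq\frac34I$. Let the potential outcome equal $\xi$ in the group of interest and zero in the other groups.

**The optimum.** Suppose the blocks receive total weights $(1\pm u)/2$. By the Cauchy–Schwarz inequality, $\eta_w$ is maximized at every $x$ by $\gamma_s=\alpha_s(1+\epsilon_su)/2$, and by no other allocation. For $|u|\le1/2$, these weights lie in the relative interior of $W_\kappa$. They give $\eta_w=(1-\tau^2)/(1+u^2-2\tau u\xi)$, so that
$$Q_h(u)=\frac{(1-\tau^2)(1+u^2+2\tau uh)}{(1+u^2)^2-4\tau^2u^2},\qquad \lambda_h(u)=\frac{h(1+u^2)+2\tau u}{1+u^2+2\tau uh}.\tag{4}$$
Differentiation shows that $Q_h'(u)$ has the sign of
$$\tau h\{1+(4\tau^2-2)u^2-3u^4\}-u\{(1+u^2)^2-4\tau^2\}.\tag{5}$$
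For $h=0$, the maximizers are therefore $u=\pm\sqrt{(2\tau-1)_+}$. They separate exactly when $\mathrm{OR}>9$.

Now let $h,\tau>0$. Then $Q_h(u)>Q_h(-u)$ for $u>0$. Expression (5) divided by $u$ decreases strictly on $(0,1)$, tends to $+\infty$ at zero, and is negative at $1/2$. Hence there is a unique global maximizer $u_h\in(0,1/2)$. Setting (5) to zero gives
$$\tau h/4\le(1-4\tau^2)u_h+3u_h^3.\tag{6}$$

**The effect on inference.** Take $J=2$ and $h=0$, and assume the rate conditions of Theorem 3.1. At $u=0$,
$$\rho=1-\tau\epsilon_S\xi,\qquad \partial_u\rho^2=2\rho^2(\epsilon_S+2\tau\xi),\qquad \Lambda=2\tau,\qquad H=2(1-\tau^2)(1-4\tau^2).$$
For $\tau<1/2$, the variance of (3) divided by the variance of its fixed-weight term is
$$\frac{1-5\tau^2+8\tau^4}{(1+3\tau^2)(1-4\tau^2)^2}.$$
This ratio is approximately 1.3, 2.8 and 21 at odds ratios 4, 6 and 8.

At $\mathrm{OR}=9$, we have $Q_0'(u)\sim-3u^3$, $\lambda_0(u)\sim u$ and $\operatorname{Var}_+(\partial_u\rho^2)=3/4$. The equation $\hat Q'(\hat u)=0$ and expansion (S8) below then yield
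$$\sqrt N\,\hat\lambda^3\ \xrightarrow{d}\ N(0,1/12).$$
Thus $N^{1/6}\hat\lambda$ has a non-Gaussian limit. Cube-root limits of this kind also arise with singular information (Rotnitzky et al., 2000) and with Fréchet means (Eltzner and Huckemann, 2019).

## 5 Conclusion

With prescribed group prevalences, the same constant governs the optimization and the estimation of FLEXOR. An odds-ratio bound of 9 is the largest that guarantees a unique optimum. In the bounded logistic model, it is also the point at which uniform root-$N$ estimation fails.

These are worst-case statements. A population with much larger odds ratios may have a regular optimum, and Theorem 3.1 then applies. When the fitted ESS is nearly flat or has competing maxima, it is safer to report results as features of the selected pseudo-population.

We have not found the sharp threshold for optimizing $\gamma$ and $\theta$ jointly, although Theorem 2.1(4) and Theorem 3.1(1)–(2) cover that case. Our statistical results keep $J$ and $K$ fixed and use a global maximizer of $\hat Q$. The convergence guarantee for (1) concerns $Q$ and does not extend automatically to $\hat Q$.

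## Supplementary Materials

Write $F=1/Q$. Constants $c,C>0$ may change between occurrences.

### S.1 Curvature of the reciprocal ESS

In S.1 and S.2, $E$ and $\operatorname{Var}$ refer to $\mu_w$, and $\langle b\rangle=\sum_a\pi_a(X)b_a$. For a direction $v$, put $b_a=v_a/w_a$. Then
$$\eta_{w+tv}=\eta_w\big/\{1+2t\langle b\rangle+t^2\langle b^2\rangle\}.$$
The coefficients are bounded uniformly in $x$, so $Q$ is smooth and
$$Q(w+tv)/Q(w)=1-2tEb+t^2(4E\langle b\rangle^2-Eb^2)+O(t^3).$$
Taking reciprocals gives
$$\nabla F(w)'v=2F\,Eb,\qquad v'\nabla^2F(w)v=2F\{Eb^2-4\operatorname{Var}\langle b\rangle\}.\tag{S1}$$

**Lemma S1.** *Let $\mathrm{OR}\le R$, $\tau=\tau(R)$, $c_\tau=\tau^2(1-\tau^2)/(1+\tau^2)$ and $\mu_*=\min_a\mu_w(A=a)$. For any $b$, with $\sigma=\max_ab_a+\min_ab_a$,*
$$\operatorname{Var}\langle b\rangle\le\tau^2\operatorname{Var}b-\tfrac12c_\tau\mu_*^2(\sigma-2Eb)^2,\tag{S2}$$
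$$Eb^2-4\operatorname{Var}\langle b\rangle\ge(1-4\tau^2)Eb^2+\tfrac12c_\tau\mu_*^2\sigma^2.\tag{S3}$$

*Proof. Step 1: two cells.* Let $P\in(0,1)$ be random, with odds $P/(1-P)$ in some interval $[\ell,R\ell]$. Put $\bar p=EP$, $V=\operatorname{Var}P$ and $U=EP(1-P)$. As in Cassels' inequality (Watson, 1955), take expectations in
$$\{P-\ell(1-P)\}\{R\ell(1-P)-P\}\ge0$$
and apply the arithmetic–geometric mean inequality. The result is
$$EP^2\,E(1-P)^2\le(R+1)^2U^2/(4R).$$
The left side equals $(\bar p-U)(1-\bar p-U)=V+U^2$. Hence $V\le(R-1)^2U^2/(4R)$.

Set $g=V/\{\bar p(1-\bar p)\}$ and $\zeta(g)=g/(1-g)^2$. Since $U=\bar p(1-\bar p)(1-g)$ and $\zeta(\tau^2)=(R-1)^2/(16R)$, the last bound becomes
$$\zeta(g)\le\{1-(1-2\bar p)^2\}\,\zeta(\tau^2).$$
The function $\zeta$ is convex and increasing, and $\zeta(\tau^2)/\zeta'(\tau^2)=c_\tau$. Its tangent at $\tau^2$ therefore gives
$$g\le\tau^2-c_\tau(1-2\bar p)^2.\tag{S4}$$

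*Step 2: random pairing.* Inequality (S2) is trivial for constant $b$. Otherwise put $\tilde b=b-Eb$, $\mu_a=\mu_w(A=a)$ and $\beta=E\tilde b_+=E\tilde b_->0$. When $\tilde b_A\ne0$, draw a partner cell among those where $\tilde b$ has the opposite sign. Choose $a'$ with probability $\mu_{a'}|\tilde b_{a'}|/\beta$, independently of $X$ given $A$. Let $\Omega$ be the resulting unordered pair, and let $\Omega=\emptyset$ when $\tilde b_A=0$.

Consider a pair with $\tilde b_a=y>0$ and $\tilde b_{a'}=-y'<0$. It has probability $\mu_a\mu_{a'}(y+y')/\beta$. Given this pair, $A=a$ has probability $\bar p=y'/(y+y')$, so $\tilde b$ has mean zero and second moment $yy'$. The odds of $P=\Pr(A=a\mid X,\Omega)$ are a constant multiple of $\delta_{a'}(X)/\delta_a(X)$, so Step 1 applies conditionally on $\Omega$. Because $E[\tilde b\mid X,\Omega]=(y+y')(P-\bar p)$, (S4) gives
$$E\big[\{E[\tilde b\mid X,\Omega]\}^2\,\big|\,\Omega\big]\le yy'\Big\{\tau^2-c_\tau\frac{(y-y')^2}{(y+y')^2}\Big\}.$$

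Average over $\Omega$ and use Jensen's inequality. Keep the negative term only for one pair that attains the maximum and minimum of $\tilde b$. This yields
$$\operatorname{Var}\langle b\rangle\le\tau^2\operatorname{Var}b-c_\tau\mu_*^2\,\frac{yy'}{\beta(y+y')}\,(y-y')^2.$$
For that pair, $\beta\le\min(y,y')\le2yy'/(y+y')$ and $y-y'=\sigma-2Eb$. This proves (S2).

By (S2), the left side of (S3) is at least
$$(1-4\tau^2)Eb^2+\tau^2(2Eb)^2+2c_\tau\mu_*^2(\sigma-2Eb)^2.$$
Now use $\tau^2\ge c_\tau\mu_*^2$ and $x^2+(\sigma-x)^2\ge\sigma^2/2$. ∎

**Growth along segments.** Along $w+tv$, the relevant vector is $b_a(t)=b_a(0)/\{1+tb_a(0)\}$. The order of its entries is preserved, and $b_a'(t)=-b_a(t)^2$. Hence, on a segment of probability vectors,
$$\sigma'(t)=-\{\max_ab_a(t)\}^2-\{\min_ab_a(t)\}^2\le-\|v\|_\infty^2.$$
Consequently $\sigma$ has at most one zero when $v\ne0$, and
$$\int_0^1\sigma(t)^2dt\ge\frac12\int_0^1\!\!\int_0^1\{\sigma(t)-\sigma(t')\}^2dt\,dt'\ge\frac{\|v\|_\infty^4}{12}.\tag{S5}$$

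### S.2 Proof of Theorem 2.1

*Part 1.* By (S1), convexity means $Eb^2\ge4\operatorname{Var}\langle b\rangle$ for all $w$ and $b$. Centering $b$ minimizes the left side and leaves the right side unchanged. The condition is therefore $\chi\le1/2$. The bound $\chi\le\tau(R)$ follows from (S2).

In the Gaussian case, transform $X$ so that the covariance is $I$, and call the cell means $\nu_a$. There are constants $k_a>0$ such that, with $L(x)=\log\sum_ak_ae^{-\nu_a'x}$, the density of $X$ under $\mu_w$ is proportional to $e^{-\|x\|^2/2-L(x)}$ and $\pi_a(x)=k_ae^{-\nu_a'x-L(x)}$. Thus
$$0\preceq\nabla^2L=\operatorname{Cov}(\nu_A\mid X)\preceq(D^2/4)I,\qquad \nabla\langle b\rangle=-\operatorname{Cov}(\nu_A,b\mid X).$$
Put $k=D^2/(4+D^2)$. For any vector $y$, the Cauchy–Schwarz inequality gives
$$(y'\nabla\langle b\rangle)^2\le k\operatorname{Var}(b\mid X)\,y'(I+\nabla^2L)y.$$
The inequality of Brascamp and Lieb (1976, Theorem 4.1) states that $\operatorname{Var}g\le E[\nabla g'(\nabla^2V)^{-1}\nabla g]$ for smooth $g$ of finite variance, under a density proportional to $e^{-V}$ with $V$ smooth and $\nabla^2V\succ0$. It follows that
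$$\operatorname{Var}\langle b\rangle\le kE\operatorname{Var}(b\mid X)=k(\operatorname{Var}b-\operatorname{Var}\langle b\rangle).$$
Hence $\chi^2\le k/(1+k)=D^2/(4+2D^2)$.

*Part 2.* If $\chi<1/2$, then (S1) gives $\nabla^2F\succ0$. If $\mathrm{OR}\le9$, apply (S3) with $\tau=1/2$. The second derivative of $F$ along any nontrivial segment in $W$ is then positive except possibly at one point. In both cases $F$ is strictly convex on $W$.

The rest is a standard majorization argument (Hunter and Lange, 2004). Step (1) minimizes, over $\tilde w\in W$, the jointly continuous function
$$G(\tilde w\mid w)=1/Q(\tilde w,\eta_w)=F(w)\,E(\tilde w_A/w_A)^2.$$
It satisfies $G(\tilde w\mid w)\ge F(\tilde w)$, with equal values and gradients at $\tilde w=w$. Therefore $F(w^{(t)})$ is nonincreasing, and $F(w^{(t+1)})\le G(\tilde w\mid w^{(t)})$ for all $\tilde w\in W$. Any limit point $\bar w$ thus minimizes $G(\cdot\mid\bar w)$ over $W$. This implies $\nabla F(\bar w)'(\tilde w-\bar w)\ge0$ on $W$, so $\bar w=w^*$.

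*Part 3.* Use Section 4 with $\tau=\tau(\min\{R,10\})>1/2$. At $h=0$, there are two global maximizers $\pm u_0$. For small $h>0$, $Q_h$ has a local maximum near $-u_0$. It is strict because $Q_h$ is a nonconstant rational function, and it is not global because $Q_h(-u)<Q_h(u)$ for $u>0$. The optimal allocation within blocks is unique, so this point gives a strict local maximizer $w^\circ$ in $W_\kappa$.

The update (1) is continuous, since it minimizes a strictly convex quadratic over a compact convex set. It fixes the stationary point $w^\circ$. Choose a closed ball in $W_\kappa$ around $w^\circ$ on which $w^\circ$ uniquely maximizes $Q$. The part of the ball where $Q>Q(w^\circ)-\varepsilon$ shrinks to $w^\circ$ as $\varepsilon\downarrow0$. For small $\varepsilon$, the update maps this part into the ball, and hence into itself because $Q$ does not decrease. Iterates started there satisfy $Q\le Q(w^\circ)<\max_WQ$.

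*Part 4.* We use Maurey's sampling argument (Pisier, 1981). Take $w=w^*$ and $k_a(x)=\delta_a(x_0)/\delta_a(x)$. Draw $a_1,\dots,a_n$ independently from $\pi(x_0)$. The average $\hat k=n^{-1}\sum_jk_{a_j}$ has mean $\bar k=\eta_w(x_0)/\eta_w$.

At each $x$, all the $k_a(x)$ lie in an interval $[\ell,R\ell]$. Thus $\hat k\ge\ell$, and its variance is at most $(R-1)^2\ell^2/(4n)$. With $U=\bar k/\hat k$, the mean of $(U-1)^2$ over the draws is at most $(R-1)^2/(4n)$ at every $x$. Some choice of cells therefore has $E(U-1)^2\le(R-1)^2/(4n)$. For this choice,
$$\frac{Q(w^*,1/\hat k)}{Q(w^*)}=\frac{(EU)^2}{EU^2}\ge2EU-EU^2=1-E(U-1)^2.\qquad∎$$

### S.3 Proofs of Theorem 3.1 and its corollary

Fix a compact box $\mathcal B$ in the positive orthant that contains $W$ in its interior. Let $\|\cdot\|_{\mathcal B}$ be the supremum over $\mathcal B$ of all derivatives in $w$ of order at most two. Put
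$$\delta_*(x)=\min_a\delta_a(x),\qquad d(x)^2=\sum_a\{\hat\delta_a(x)^{1/2}-\delta_a(x)^{1/2}\}^2.$$

**Lemma S2.** *For every multi-index $\alpha$, including $\alpha=0$, and every $w\in\mathcal B$,*
$$|\partial^\alpha\rho_w(a,x)|\le C\delta_*/\delta_a,\qquad |\partial^\alpha(\hat\rho_w-\rho_w)(a,x)|\le C\min\{1,d/\sqrt{\delta_a}\}.$$
*The constant depends only on $\alpha$ and $\mathcal B$.*

*Proof.* We have $\rho_w=\pi_a/w_a$ and $\partial\pi_a/\partial w_{a'}=2\pi_a\{\mathcal I(a=a')-\pi_{a'}\}/w_{a'}$. By induction, $\partial^\alpha\rho_w$ is $\pi_a$ times a polynomial in $\pi$ whose coefficients are smooth in $w$. Since $\pi_a\le C\delta_*/\delta_a$, the first bound follows. It also holds for the fitted scores, so the difference in the second bound is at most $C$.

If $d\le\sqrt{\delta_*}/2$, then every ratio $\hat\delta_{a'}/\delta_{a'}$, and hence every ratio $\hat\pi_{a'}/\pi_{a'}$, is within $Cd/\sqrt{\delta_*}$ of one. The difference is at most $C\pi_ad/\sqrt{\delta_*}\le Cd/\sqrt{\delta_a}$.

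If $d>\sqrt{\delta_*}/2$, then $\sqrt{\delta_a}\,\pi_a\le C\sqrt{\delta_*}\le Cd$, and
$$\sqrt{\delta_a}\,\hat\pi_a\le d+\hat\delta_a^{1/2}\hat\pi_a\le d+C\hat\delta_*^{1/2}\le d+C(\sqrt{\delta_*}+d)\le Cd.$$
Bounding the two derivatives separately completes the proof. ∎

**Bias.** Because $\delta_a\rho_w=w_a\eta_w$ and $\sum_aw_a\hat\rho_w=\sum_aw_a\rho_w=1$,
$$\sum_a\delta_a\hat\rho_w^2=\eta_w+\sum_a\delta_a(\hat\rho_w-\rho_w)^2.$$
This gives the exact identities
$$\begin{aligned}\mathbb E_+\hat\rho_w^2-Q(w)&=\mathbb E_+(\hat\rho_w-\rho_w)^2,\\ \mathbb E_+\hat t_{z,w}-T_z(w)&=\mathbb E_+[(\hat\rho_w-\rho_w)^2\hat{\bar m}_z]+\mathbb E_+[(\hat\rho_w-\rho_w)\mathcal I(Z=z)(m_A-\hat m_A)]/\theta_z.\end{aligned}\tag{S6}$$
Let $\bar d=\min\{1,d(X)/\sqrt{\delta_A(X)}\}$, so that $\mathbb E_+\bar d^2\le JKr_N^2$. By Lemma S2, Leibniz's rule and the Cauchy–Schwarz inequality, the two biases have $\|\cdot\|_{\mathcal B}$ norms at most $Cr_N^2$ and $Cr_Ne_N$.

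**Sampling error.** Fix an integer $k>2+JK/2$. Sobolev's inequality states that $\|g\|_{\mathcal B}^2\le C\sum_{|\alpha|\le k}\int_{\mathcal B}\|\partial^\alpha g\|^2$. For a smooth family $g_w$ whose derivatives have square-integrable envelopes, it implies
$$\mathbb E\|(\mathbb P_n-\mathbb E_+)g\|_{\mathcal B}^2\le\frac Cn\max_{|\alpha|\le k}\sup_{w\in\mathcal B}\mathbb E_+\|\partial^\alpha g_w\|^2.\tag{S7}$$
We apply this to each half conditionally on the other. Decompose
$$\hat t-t=(\hat\rho^2-\rho^2)\hat{\bar m}_z+\rho^2(\hat{\bar m}_z-\bar m_z)+\frac{\mathcal I(Z=z)}{\theta_z}\big\{(\hat\rho-\rho)(\Phi-m_A)+\hat\rho(m_A-\hat m_A)\big\}.$$
By Lemma S2, its derivatives up to order $k$ have the envelope
$$C\Big\{B_N\bar d+\frac{\delta_*}{\delta_A}\sum_a\|\hat m_a-m_a\|+\bar d\,\|\Phi-m_A\|+\|\hat m_A-m_A\|\Big\}.$$
The first and fourth terms have $L^2$ norm at most $Ce_N$. So does the second, because $\mathbb E_+[(\delta_*/\delta_A)^2\mid X]\le JK\delta_*\le JK\delta_a$ for every $a$. The third has norm $o_p(1)$, because $\bar d\le1$, $\mathbb E_+\bar d^2=o_p(1)$, and $\Phi-m_A$ is square integrable.

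The derivatives of $\hat\rho^2-\rho^2$ have envelope $C\bar d$. The same calculations give square-integrable envelopes for the derivatives of $\rho^2$ and $t$ themselves. Combining (S6) and (S7), we obtain
$$\hat Q-Q=(\mathbb P_N-\mathbb E_+)\rho^2+o_p(N^{-1/2}),\qquad \hat T_z-T_z=(\mathbb P_N-\mathbb E_+)t_z+o_p(N^{-1/2})\tag{S8}$$
in $\|\cdot\|_{\mathcal B}$. The leading terms are $O_p(N^{-1/2})$ in the same norm.

*Part 1.* The function $Q$ is bounded away from zero on $\mathcal B$, so both rates follow from (S8). If $w^*$ is unique, compactness and continuity give $\hat w\to w^*$ in probability, and consistency follows.

*Part 2.* With probability tending to one, $\hat w=w(\hat u)$ and $\nabla_u\hat Q(w(\hat u))=0$, where $\hat u=o_p(1)$. Since $\mathbb E_+\nabla_u\rho^2=\nabla_uQ=0$ at zero, Taylor's formula and (S8) give
$$\hat u=H^{-1}\mathbb P_N\nabla_u\rho_{w(u)}^2\big|_{u=0}+o_p(N^{-1/2}).$$
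The gradient of $\hat T_z/\hat Q-\lambda^{(z)}$ is uniformly $O_p(N^{-1/2})$. Therefore
$$\hat\lambda^{(z)}-\lambda^{(z)}(w^*)=\Big\{\frac{\hat T_z(w^*)}{\hat Q(w^*)}-\lambda^{(z)}(w^*)\Big\}+\Lambda_z\hat u+o_p(N^{-1/2}).$$
Linearizing the ratio gives (3).

For efficiency, perturb the observed law by the density $1+\varepsilon g$, where $g$ is bounded and has mean zero. Then $\delta_\varepsilon/\delta=1+O(\varepsilon)$ uniformly, and $m_\varepsilon-m=O(\varepsilon)$ in $L^2$. The polynomial representation in Lemma S2 gives $|\partial^\alpha(\rho_\varepsilon-\rho)|\le C|\varepsilon|\delta_*/\delta_a$. Apply (S6) with the perturbed law as the truth and $(\delta,m)$ as the fits. This yields
$$(Q_\varepsilon,T_{z,\varepsilon})=(Q,T_z)+\varepsilon\,\mathbb E_+[g\cdot(\rho^2,t_z)]+O(\varepsilon^2)\quad\text{in }\|\cdot\|_{\mathcal B}.$$
The preceding Taylor argument now shows that the FLEXOR estimand has derivative $\mathbb E_+[g\varphi_z]$ at $\varepsilon=0$. These scores $g$ are dense among mean-zero square-integrable functions, so $\varphi_z$ is the efficient influence function.

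*Part 3.* Uniqueness follows from Theorem 2.1. Use affine coordinates on $W$. At an interior optimum, $H=Q^2\nabla_u^2F$, which is positive definite by (S1).

*The corollary.* Normality follows from the central limit theorem and the delta method. By (S8), the plug-in estimates of $Q$, $\lambda$, $H$ and $\Lambda_z$ are consistent. The envelope bounds, consistency of $\hat w$, and Markov's inequality give $\mathbb P_N\|\hat\varphi-\varphi\|^2=o_p(1)$. The covariance estimate is therefore consistent. ∎

### S.4 Proof of Theorem 3.2

*Part 1.* The claim is trivial for $R\ge10$. For $R<4$, it follows from the case $R=4$, since $\Psi_4\le\frac85\Psi_R$. So let $4\le R\le10$.

In this range, $c_\tau$ is bounded below, and $1-4\tau^2$ has the sign and order of magnitude of $9-R$. On $W$, we have $\kappa\le Q\le1$ and $\pi_a\ge\kappa w_a^2$. Hence $\mu_*\ge c$, and $Eb^2$ is of order $\|v\|^2$. Put $v=\hat w-w^*$ and integrate (S1) along the segment, using (S3) and (S5):
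$$\{\nabla F(\hat w)-\nabla F(w^*)\}'v\ge c\|v\|^4+c(9-R)_+\|v\|^2-C(R-9)_+\|v\|^2.\tag{S9}$$

Optimality over the convex set $W$ gives $\nabla F(w^*)'v\ge0$ and $\nabla\hat Q(\hat w)'v\ge0$. With $\Delta=\|\hat Q-Q\|_{\mathcal B}$, the left side of (S9) is therefore at most
$$\{\nabla\hat Q(\hat w)-\nabla Q(\hat w)\}'v\big/Q(\hat w)^2\le C\Delta\|v\|.$$
It follows that $\|v\|\le C\Psi_R(\Delta)$.

The function $\lambda^{(z)}$ is Lipschitz on $W$, uniformly over the class. Also,
$$|\hat\lambda^{(z)}-\lambda^{(z)}(\hat w)|\le C(\Delta+\|\hat T_z-T_z\|_{\mathcal B}).$$
This follows from the ratio formula when $\Delta\le\kappa/2$, and from truncation otherwise. The derivatives of $\hat\rho^2$ and $\hat t$ up to order $k$ are now uniformly bounded. Thus (S6) and (S7) give
$$\mathbb E\Delta\le Ce,\qquad \mathbb E\|\hat T_z-T_z\|_{\mathcal B}\le C\{e+\mathbb E(r_Nq_N)\},\qquad e=N^{-1/2}+\mathbb Er_N^2\le3.$$
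Finally, $\Psi_R$ is nonnegative, increasing and concave, and $e\le C\Psi_R(e)$ for $e\le3$. Jensen's inequality completes the proof of Part 1.

*Part 2, upper bound.* Write $\log(\delta_a/\delta_{11})=\omega_a'x$. Since $|\omega_a'X|\le\log(1/\kappa)$ and $\mathbb E_+XX'\succeq\kappa I$, we have $\|\omega_a\|\le\kappa^{-1/2}\log(1/\kappa)$. On each half, maximize the likelihood over this product of balls.

All fitted probabilities are bounded below on that set. The average negative log-likelihood is therefore uniformly strongly convex whenever the sample mean of $XX'$ is at least $\kappa I/2$. By Chebyshev's inequality, this event fails with probability $O(1/N)$. On the event, $\|\hat\omega-\omega\|$ is at most a constant times the norm of the average score at $\omega$, whose mean square is $O(1/N)$. Hence $\mathbb Er_N^2\le C/N$. With $\hat m=0$ we have $q_N\le1$, and Part 1 gives the bound.

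*Part 2, lower bound.* We use Le Cam's two-point method. First let $4\le R\le10$. Take the populations of Section 4 with $\tau=\tau(R)\ge1/3$ and covariate means $\pm h$, where $h=1/(4\sqrt N)$. Both belong to $\mathcal L(R)$. They have the same MPS and the same conditional outcome law. By (4), their estimands are $\pm\lambda_h(u_h)$, and $\lambda_h(u_h)\ge\tau u_h$.

If $R\le9$, one of the two terms on the right of (6) is at least $\tau h/8$. If $R>9$, then (6) implies both $3u_h^3\ge\tau h/4$ and $3u_h^2\ge4\tau^2-1$. In either case,
$$u_h\ge c\,\Psi_R(N^{-1/2}).$$

The Kullback–Leibler divergence between the two sample laws is
$$Nh\log\frac{1+h}{1-h}\le4Nh^2=\frac14 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. The sum of any estimator's two absolute-error risks is at least the separation $2\lambda_h(u_h)$ times one minus this distance. Its larger risk is therefore at least $\lambda_h(u_h)/2\ge c\Psi_R(N^{-1/2})$.

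For $R>10$, use the pair constructed for $R=10$. For $R<4$, take $\tau=h=0$ and let $Y=\pm1$ be independent of $(A,X)$, with mean $\pm1/(4\sqrt N)$. The same argument gives the required bound $cN^{-1/2}$. In every case the two populations share their MPS, so revealing it does not affect the bound. ∎
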